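# Sample Complexity of the Soft Mode in Over-realizable Soft Committee Machines near Perfect Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft committee machine with several student nodes per teacher node approaches perfect learning as $\epsilon_g\propto\alpha^{-2}$, where $\alpha$ is the number of examples divided by the input dimension $N$. We determine, up to constant factors in $\alpha$, how far schedules for the learning rate and batch size can improve this law. We treat one-pass stochastic gradient descent with error-function nodes, Gaussian inputs and a noiseless orthonormal teacher. Our results cover runs that start with non-identical copies and remain in a fixed neighborhood of perfect learning, batches up to a small fixed fraction of $N$, and errors down to $e^{-N}$. With one example per step, no schedule beats the inverse-square law before order $N^2\ln N$ examples, even if it knows the teacher and all earlier examples. Afterwards long steps do beat it, and the optimal error crosses over to $\exp[-\Theta(\sqrt{\alpha/N})]$. Batches of size $b$ move the crossover to $\alpha\asymp(N/b)\ln(N/b)$. For $N\to\infty$, a small error $\epsilon$ therefore costs $\alpha\asymp\epsilon^{-1/2}$ on-line, but only $\alpha\asymp\ln^2(1/\epsilon)$ with extensive batches.

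---

Neural networks are usually trained with more hidden units than the task requires, and with a learning rate that changes during training. Both practices can be studied in the student-teacher scenario. For soft committee machines, on-line learning reduces in the thermodynamic limit to differential equations for a few order parameters [1–3], within which the learning rate can be optimized variationally [4]. If student and teacher have equal width and there is no noise, the generalization error finally decays exponentially.

Additional student nodes can slow this last stage down. Richert, Worschech, and Rosenow [5] normalized the outputs so that a group of students imitates each teacher node. They found that the spread within a group is a soft mode, which gives $\epsilon_g\propto\alpha^{-2}$ at a small constant learning rate. Power-law lower bounds have since been proved for gradient flow with a single ReLU teacher [6] and for constant-step matrix sensing [7].

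With exact gradients, such power laws can be overcome. Davis, Drusvyatskiy, and Jiang [8, 9] showed that interlacing short steps with very long ones reaches accuracy $\epsilon$ near a quartic minimum in $O(\ln^2(1/\epsilon))$ iterations. The effect of gradient noise on long steps has been analyzed for convex objectives with bounded variance [10], and optimal schedules have been derived for models linear in their parameters [11]. Mini-batches, in turn, typically save iterations without saving examples [12].

Here we find how many examples the soft mode costs under the best schedule. We prove a lower bound for adaptive learning rates of any size and sign, as long as the student remains near perfect learning, and we match it with a predetermined schedule. Both bounds concern the stochastic process at finite $N$, which is essential because on-line learning accelerates only on a time scale that diverges with $N$. The alternation of short and long steps in our schedule is taken from Ref. [8].

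We use the model of Ref. [5]. The inputs $\xi\in\mathbb R^N$ are standard Gaussian, and $g(x)=\operatorname{erf}(x/\sqrt2)$. The teacher has orthonormal vectors $B_1,\dots,B_M$. The student has $K=ZM$ vectors $J_k$, with an integer $Z\ge2$. The two outputs differ by $\Delta/\sqrt M$, where

$$
\Delta(\xi)=\frac1Z\sum_{k=1}^K g(J_k\cdot\xi)-\sum_{m=1}^M g(B_m\cdot\xi),\qquad \epsilon_g=\frac{\mathbb E\Delta^2}{2M}. \tag{1}
$$

Step $t$ uses $b_t$ fresh examples. With a prime denoting the value after the step,

$$
J_k'=J_k-\frac{\gamma_t}{b_t}\sum_{\nu=1}^{b_t}\Delta(\xi^\nu)\,g'(J_k\cdot\xi^\nu)\,\xi^\nu . \tag{2}
$$

The rule of Ref. [5] is $b_t=1$, $\gamma_t=\eta/(KN)$. A *schedule* chooses $\gamma_t\in\mathbb R$ and $1\le b_t\le b$ before the batch is drawn. It may use the entire past and the teacher vectors. We write $n=N/b$ and $n_t=N/b_t$, so that step $t$ advances $\alpha$ by $1/n_t$.

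Assign $Z$ students to each teacher node, and let $m(k)$ be the teacher of student $k$. If $w_m$ is the mean student vector of group $m$, the hard and soft modes are

$$
h_m=w_m-B_m,\quad u_k=J_k-w_{m(k)},\qquad a=\sum_m|h_m|^2,\quad s=\frac1Z\sum_k|u_k|^2. \tag{3}
$$

Let $\mathcal S(r)$ be the specialized region $a+s\le r^2$. A run *succeeds by time* $\alpha$ if it reaches $\epsilon_g\le\epsilon$ with at most $\alpha N$ examples, and all iterates up to and including that one lie in $\mathcal S(r)$. The time needed is governed by

$$
A_n(\epsilon)=F\Big(\tfrac12\ln\tfrac1\epsilon\Big),\qquad F(\ell)=\int_{-\infty}^{\ell}\min\{e^x,\;n\max(x,1)\}\,dx. \tag{4}
$$

For $n\ge3$, let $\ell_n>1$ solve $e^{\ell_n}=n\ell_n$, so that $e^{\ell_n}\asymp n\ln n$. Then

$$
F(\ell)=\begin{cases}e^\ell,&\ell\le\ell_n,\\ n\ell_n+\tfrac n2(\ell^2-\ell_n^2),&\ell\ge\ell_n.\end{cases} \tag{5}
$$

**Theorem.** *For $M\ge1$ and $Z\ge2$ there are positive constants $r_0<r$, $n_0$ and $C$, depending only on $M$ and $Z$, such that the following holds for $N/b\ge n_0$ and $0<\epsilon<1$.*

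*(A) For every schedule and every initial state in $\mathcal S(r)$ with spread $s_0>0$,*

$$
\mathbb P(\text{success by time }\alpha)\le C\,\frac{\alpha+1/s_0}{A_n(\epsilon)}. \tag{6}
$$

*(B) There is a predetermined schedule, depending only on $M,Z,N,b$, which for every $\epsilon\ge e^{-N}$ and every initial state in $\mathcal S(r_0)$ succeeds by time $CA_n(\epsilon)$ with probability at least $1-C/N$.*

Some dependence on $s_0$ is necessary, since identical copies remain identical and behave as in the realizable case. For a start in $\mathcal S(r_0)$ with fixed $s_0>0$, and for small $\epsilon\ge e^{-N}$, the least time at which success has probability $1/2$ is of order $A_n(\epsilon)$.

For $b=1$, the inverse-square law is thus optimal down to $\epsilon\asymp(N\ln N)^{-2}$, which takes order $N^2\ln N$ examples. For $\epsilon\le N^{-3}$ the optimal number of examples is of order $N^2\ln^2(1/\epsilon)$. If $N\to\infty$ is taken first, every schedule with $b=o(N)$ needs $\alpha\gtrsim\epsilon^{-1/2}$. In contrast, $\alpha\asymp\ln^2(1/\epsilon)$ is necessary and sufficient for $b=\lfloor N/n_0\rfloor$.

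The form of $F$ has a simple heuristic explanation. Define

$$
\mathcal E=a+s^2,\qquad \theta=\gamma^2n_t\,\mathcal E ,
$$

where we drop the index on $\gamma$. We call $\theta$ the *heat* of a step, as it measures the squared displacement caused by gradient noise. The mean gradient reduces $s$ by a fraction of order $\gamma s$, while the heat increases it by a fraction of order $\theta$. The best long step has $\gamma\sim1/(ns)$ and gains a fraction $1/n$. The hard modes then need a time $\ln(1/s)$ to cool. Halving $s$ therefore costs a time $n\ln(1/s)$ with long steps, and $1/s$ with short ones.

The delicate point is the sign of the heating effect. If heating and cooling drew the copies together, sustained heating could remove the soft mode exponentially fast. We will exclude this with the identity $g''(x)=-xg'(x)$.

We begin the proof with the geometry near perfect learning. Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $M$ and $Z$. For random quantities, $O(\cdot)$ bounds every fixed moment norm $\|\cdot\|_j$, with a constant that may also depend on $j$. We will choose two weights $\lambda,\Gamma$, then a threshold $\theta_0$, then a small $r$, and finally a large $n_0\le N$. One-step estimates are conditional on the past and assume that the current state lies in $\mathcal S(r)$. In a formula concerning student $k$, the index $m$ means $m(k)$.

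Write $h'=h+d$ and $u'=u+v$. By Eq. (2),

$$
d_m=-\frac\gamma{b_t}\sum_\nu(\Delta\phi_m)(\xi^\nu)\,\xi^\nu,\qquad v_k=-\frac\gamma{b_t}\sum_\nu(\Delta\psi_k)(\xi^\nu)\,\xi^\nu, \tag{7}
$$

where $\phi_m$ is the group average of $g'(J_k\cdot\xi)$ and $\psi_k=g'(J_k\cdot\xi)-\phi_m$. Put $z_m=B_m\cdot\xi$ and

$$
\mathcal Lh=\sum_m g'(z_m)\,h_m\cdot\xi,\qquad q=\frac1{2Z}\sum_k g''(z_m)(u_k\cdot\xi)^2 .
$$

Let $\Delta_0$ be the residual with the same $h$ but $u=0$. The derivatives of $g$ are bounded and the $u_k$ sum to zero in each group, so Taylor's formula gives

$$
\begin{aligned}
\Delta&=\Delta_0+q+O(s\sqrt{a+s}),&\Delta_0&=\mathcal Lh+O(a),\\
\phi_m&=g'(w_m\cdot\xi)+O(s),&\psi_k&=g''(w_m\cdot\xi)\,u_k\cdot\xi+O(s).
\end{aligned} \tag{8}
$$

Let $T$ be the span of the teacher vectors, and $V$ the span of all teacher and student vectors. Consider the space $\mathcal P$ of functions $\sum_m g'(z_m)P_m(\xi)$, where the $P_m$ are polynomials of degree at most three on $V$. This representation is unique. Indeed, suppose that the sum vanishes and follow the line $\xi+x\sum_{l\ne m}B_l$. The terms with $l\ne m$ tend to zero as $x\to\infty$. Hence $P_m$ tends to zero along the line, and being a polynomial it vanishes at $\xi$.

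Since $\dim V\le K+M$, rotation invariance makes the $L^2$ norm on $\mathcal P$ equivalent to the coefficient norm, uniformly in $N$. In $\mathcal Lh+q$, the linear part of $P_m$ is $h_m\cdot\xi$ and the cubic part is $-z_m\sum_{m(k)=m}(u_k\cdot\xi)^2/(2Z)$. The norm of the positive semidefinite matrix $\sum_{m(k)=m}u_ku_k^{\mathsf T}$ is comparable to its trace. Thus, for all $h$ and $u$,

$$
\|\mathcal Lh+q\|_2^2\asymp a+s^2. \tag{9}
$$

Equation (8) gives $\Delta=\mathcal Lh+q+O(r\sqrt{\mathcal E})$, so $\epsilon_g\asymp\mathcal E$ on $\mathcal S(r)$.

The unit sphere of $\mathcal P$ is compact and consists of nonzero analytic functions. Hence $\mathbb P(|f_0|\le x)\to0$ as $x\to0$, uniformly on that sphere. Suppose that $f=f_0+O(r)$ with $f_0\in\mathcal P$ and $\|f_0\|_2\ge c$. Applying Chebyshev's inequality to $f-f_0$, we find for every $\delta>0$ a constant $c_\delta>0$ such that

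$$
\mathbb P(|f|\le c_\delta)\le\delta\quad\text{for all sufficiently small }r. \tag{10}
$$

This applies in particular to $\Delta/\sqrt{\mathcal E}$ and to $\phi_m$.

We next estimate the size of a step in the norm $\mu(d,v)=|d|+|v|/\sqrt s$. (If $s=0$, then $v=0$ and the second term is omitted.) Let $d^\circ,v^\circ$ be the components orthogonal to $V$. The scalar factors in Eq. (7) depend only on the $V$-components of the inputs. Given those components, $d_m^\circ$ is therefore an isotropic Gaussian vector in $V^\perp$, with variance $(\gamma/b_t)^2\sum_\nu(\Delta\phi_m)^2(\xi^\nu)$ per coordinate. The analogous statement holds for $v_k^\circ$. Since $\Delta=O(\sqrt{\mathcal E})$, $\phi_m=O(1)$ and $\psi_k=O(\sqrt s)$, Minkowski's inequality yields

$$
\mu(d^\circ,v^\circ)=O(\sqrt\theta),\qquad \mu(d-d^\circ,v-v^\circ)=O(\sqrt{\theta/n_t}). \tag{11}
$$

Conversely, by Eq. (10) and Markov's inequality, at least half of the numbers $(\Delta\phi_1)^2(\xi^\nu)$ exceed $c_\delta^4\mathcal E$, with probability at least $1-4\delta$. A standard Gaussian vector in $V^\perp$ has squared length at least $N/4$ with probability $1-O(1/N)$. Renaming the constants, for each $\delta>0$ there is $c_\delta>0$ such that, for all small $r$ and large $N$,

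$$
\mathbb P(|d|^2<c_\delta\theta)\le\delta. \tag{12}
$$

Whatever its learning rate, a step acts only in the span of its batch. Let $\Pi$ project onto this span, and let $\beta$ be the largest ratio $|\Pi y|^2/|y|^2$ among the nonzero vectors $y\in\{h_m,u_k\}$. Each ratio has the Beta distribution with parameters $b_t/2$ and $(N-b_t)/2$. Consequently,

$$
\mathbb E\frac\beta{1-\beta}\le\frac{(K+M)b_t}{N-b_t-2}\le\frac C{n_t},\qquad \mathbb E(1-\beta)^{-2}\le C. \tag{13}
$$

Moreover,

$$
s'\ge(1-\beta)s,\qquad \mathcal E'\ge(1-\beta)^2\big(\mathcal E+\tfrac12|d|^2\big). \tag{14}
$$

The first inequality holds because $(I-\Pi)u_k$ is unchanged. For the second, use $a'\ge a-2\sqrt{\beta a}\,|d|+|d|^2$. This quadratic form dominates $x(a+|d|^2/2)$ for $x=(1-\beta)^2$, since $(1-x)(1-x/2)\ge\beta$.

To account for the cooling that follows a step, we now measure the spread by the value it will have once the hard modes have relaxed. Composing a stochastic process with the limit of a gradient flow is a device of Katzenberger, applied to SGD in Ref. [13]. We use it for the linearized soft dynamics. Define

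$$
G_m(h)=\mathbb E[\Delta_0\,g'(w_m\cdot\xi)\,\xi],\qquad S_m(h)=\mathbb E[\Delta_0\,g''(w_m\cdot\xi)\,\xi\xi^{\mathsf T}].
$$

Starting from $h(0)=h$ and $\Xi_m(0)=I$, solve

$$
\frac{dh}{d\tau}=-G(h),\qquad \frac{d\Xi_m}{d\tau}=-S_m(h(\tau))\,\Xi_m,\qquad\text{and set }\ \Phi_m(h)=\Xi_m(\infty). \tag{15}
$$

The derivatives of $G$ and $S_m$ are Gaussian averages of bounded functions times linear forms, so their operator norms are bounded uniformly in $N$. By Eq. (9), $H=DG(0)=\mathcal L^*\mathcal L\succeq cI$. On a fixed small ball, $h(\tau)$ therefore decays exponentially. So do its derivatives with respect to $h(0)$: each solves a contracting linear equation, forced by products of lower derivatives. Since $S_m(0)=0$, Grönwall's inequality shows that $\Phi_m$ exists and has bounded derivatives up to third order. On a ball $|h|\le2r_1$ we also have $\|\Phi_m-I\|\le1/2$. We take $r<r_1$.

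We need three properties of $\Phi_m$. First, $\Phi_m(Oh)=O\Phi_m(h)O^{\mathsf T}$ for every orthogonal $O$ that fixes the teacher vectors. Second, differentiating $\Phi_m(h)=\Phi_m(h(\tau))\Xi_m(\tau)$ at $\tau=0$, and then at $h=0$, gives

$$
D\Phi_m[G]+\Phi_mS_m=0,\qquad D\Phi_m(0)[Hy]=-\mathbb E[(\mathcal Ly)\,g''(z_m)\,\xi\xi^{\mathsf T}]. \tag{16}
$$

Third, if $y\in\mathbb R^N$ is orthogonal to $T$ and to all $h_l$, then

$$
\Phi_m(h)\,y=e^{(|w_m|^2-1)/2}\,y. \tag{17}
$$

To see this, note that the flow remains orthogonal to $y$. Along it, $S_my=\mathbb E[\Delta_0g''(w_m\cdot\xi)]\,y$. Because $g''(x)=-xg'(x)$, the scalar factor equals $-w_m\cdot G_m=\frac12\,d|w_m|^2/d\tau$. Integrating Eq. (15) proves Eq. (17). A kick that lengthens $w_m$ thus stretches these soft directions during cooling.

Let $\hat u_k=\Phi_m(h)u_k$, and denote components in $T$ and $T^\perp$ by $\parallel$ and $\perp$. For $0<\lambda\le1$ and $\Gamma>0$, define

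$$
Y_\lambda=\frac1Z\sum_k\big(\lambda|\hat u_{k\parallel}|^2+|\hat u_{k\perp}|^2\big),\qquad U=(1+\Gamma|h|^2)\,Y_1. \tag{18}
$$

The first function serves for (A), the second for (B). We extend both to all states by multiplying $h$ by a smooth radial cutoff, equal to one for $|h|\le r_1$ and zero for $|h|\ge2r_1$. They are then quadratic forms in $u$, comparable to $s$ everywhere, whose coefficient operators have three bounded derivatives in $h$.

Let a dot denote the derivative along the mean update, per unit $\gamma$. Equation (8) and the bound $|\mathbb E[f\xi]|\le\|f\|_2$ give

$$
\dot h=-G-\mathcal L^*q+O(s\sqrt{a+s}),\qquad \dot u_k=-S_mu_k-\mathbb E[q\,g''(z_m)(u_k\cdot\xi)\xi]+O(s\sqrt{\mathcal E}).
$$

In $\dot{\hat u}_k=D\Phi_m[\dot h]u_k+\Phi_m\dot u_k$, the terms containing $G$ and $S_m$ cancel by the first identity in Eq. (16). The second identity, with $y=H^{-1}\mathcal L^*q$, leaves

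$$
\dot{\hat u}_k=-\mathbb E[\tilde q\,g''(z_m)(u_k\cdot\xi)\xi]+O(s\sqrt{\mathcal E}),\qquad \tilde q=q-\mathcal LH^{-1}\mathcal L^*q .
$$

Here $\tilde q$ is the part of $q$ orthogonal to the range of $\mathcal L$, so $\|\tilde q\|_2^2\asymp s^2$ by Eq. (9). It follows that

$$
\dot Y_\lambda=O(s^2+s^{3/2}\sqrt{\mathcal E}),\qquad \dot Y_1=-4\|\tilde q\|_2^2+O(s^{3/2}\sqrt{\mathcal E})\le-cs^2+Csa, \tag{19}
$$

where the last step uses Young's inequality and small $r$. Similarly, $\dot a=-2h\cdot Hh+O(\sqrt a\,(a+s))$. Taking $\Gamma$ large and then $r$ small, we obtain

$$
\dot a\le-ca+Cs^2,\qquad \dot U\le-cs(s+a). \tag{20}
$$

We can now determine the sign of the heating effect. Write $Y=Y_\lambda$ and assume $s>0$ and $\theta\le1$. The remainder of the second-order Taylor expansion of $Y'$ is at most $Cs\mu^3(1+\mu)^2$, where $\mu=\mu(d,v)$. Evaluating the Hessian at $(0,u)$ instead of $(h,u)$ costs at most $Crs\mu^2$. By Eq. (11),

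$$
\mathbb EY'=Y+\gamma\dot Y+\mathbb E\mathcal Q+O\big(s\theta\,(r+n_t^{-1/2}+\sqrt\theta)\big), \tag{21}
$$

where $\mathcal Q$ is the coefficient of $x^2$ in $Y(xd^\circ,u+xv^\circ)$.

Expand $\Phi_m(xd^\circ)=I+x\Phi_m^{(1)}+x^2\Phi_m^{(2)}+\cdots$. Equivariance under the sign change of $T^\perp$ shows that $\Phi_m^{(1)}$ maps $T$ into $T^\perp$ and $T^\perp$ into $T$, whereas $\Phi_m^{(2)}$ preserves both. Since $u_{k\perp}\in V$, Eq. (17) gives $\Phi_m^{(1)}u_{k\perp}=0$ and $\Phi_m^{(2)}u_{k\perp}=\frac12|d_m^\circ|^2u_{k\perp}$. Therefore

$$
\mathcal Q=\frac1Z\sum_k\Big[\,|v_k^\circ+\Phi_m^{(1)}u_{k\parallel}|^2+|d_m^\circ|^2|u_{k\perp}|^2+2\lambda\,u_{k\parallel}\cdot\big(\Phi_m^{(1)}v_k^\circ+\Phi_m^{(2)}u_{k\parallel}\big)\Big]. \tag{22}
$$

The second term is nonnegative, and the third has expectation at least $-C\lambda s\theta$.

For the first term, the linear map $d^\circ\mapsto\Phi_m^{(1)}u_{k\parallel}$ is defined on all of $(T^\perp)^M$ and commutes with the orthogonal group of $T^\perp$. It therefore has the form $\sum_lc_{kl}d_l^\circ$, with scalars $c_{kl}=O(\sqrt s)$ independent of the batch. Setting $\chi_k=\psi_k+\sum_lc_{kl}\phi_l$, we find from Eq. (7)

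$$
\mathbb E|v_k^\circ+\Phi_m^{(1)}u_{k\parallel}|^2=(N-\dim V)\,\frac{\gamma^2}{b_t}\,\mathbb E[\Delta^2\chi_k^2].
$$

Choose $k$ with $|u_k|^2\ge s/M$. Up to $O(r\sqrt s)$, the function $\chi_k$ equals $-g'(z_m)z_m(u_k\cdot\xi)+\sum_lc_{kl}g'(z_l)$. This element of $\mathcal P$ has norm at least $c\sqrt s$, because constants cannot cancel its quadratic part. Applying Eq. (10) to $\chi_k/\sqrt s$ and $\Delta/\sqrt{\mathcal E}$ gives $\mathbb E[\Delta^2\chi_k^2]\ge c\mathcal Es$. Hence $\mathbb E\mathcal Q\ge(c-C\lambda)s\theta$, with $c$ and $C$ independent of $\lambda$. We fix $\lambda$ so that this coefficient is positive.

Let $X=(Y'-Y)/Y$. Since $Y$ is invariant under the sign change of $V^\perp$, its first derivative vanishes on $(d^\circ,v^\circ)$. Thus $X=O(\sqrt{\theta/n_t}+\theta)$ by Eq. (11). Equations (13) and (14) give $\|Y/Y'\|_2\le C$, for every value of $\theta$. The identity $Y/Y'=1-X+X^2Y/Y'$ now implies

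$$
\mathbb E[Y/Y']\le1-\mathbb EX+C(\theta/n_t+\theta^2).
$$

We insert Eqs. (19) and (21), and use $|\gamma|\sqrt{s\mathcal E}\le\delta\theta+s/(\delta n_t)$ with a small constant $\delta$. For small $\theta_0$ and $r$ and large $n_0$, all error terms proportional to $\theta$ are absorbed, and

$$
\mathbb E[Y/Y']\le1+C\big(|\gamma|+1/n_t\big)s-c\theta\qquad(\theta\le\theta_0). \tag{23}
$$

With this inequality we prove (A). By Eq. (14), $s$ remains positive almost surely. Put $\ell=\ln(1/Y)$. The logarithm of the integrand $\partial F$ in Eq. (4) is nondecreasing and 1-Lipschitz. Hence $\partial F\le F$, and for all real $x$,

$$
F(\ell+x)-F(\ell)\le\partial F(\ell)\,(e^x-1),\qquad F(\ell+x)\le\max(1,e^x)\,F(\ell). \tag{24}
$$

We claim that for $\theta\le\theta_0$,

$$
\mathbb EF(\ell')\le F(\ell)+C/n_t+C\ln(1+\gamma^2n_t). \tag{25}
$$

Use Eqs. (23) and (24), together with $\partial F(\ell)\le C\min\{1/s,\,n\ln(1/s)\}$. The term $s/n_t$ contributes at most $C/n_t$. Since $\theta\ge\gamma^2ns^2$, the remaining term $\partial F(\ell)(C|\gamma|s-c\theta)$ is positive only if $x=|\gamma|ns\le C$. For $|\gamma|\le1$ it is at most $C|\gamma|\le C/n_t+C\min(1,\gamma^2n_t)$. For $|\gamma|>1$ and $x\le C$ it is at most $Cx\ln(|\gamma|n/x)\le C\ln(1+\gamma^2n_t)$. This proves Eq. (25).

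The logarithm in Eq. (25) is compensated by a second potential, $W=\ln(1+1/\mathcal E)$. Equation (14) implies

$$
W'\le W+2\ln\frac1{1-\beta}-\int_{\mathcal E}^{\mathcal E+|d|^2/2}\frac{dx}{x(1+x)} .
$$

By Eq. (12), $|d|^2/2\ge c\theta$ with probability at least $1/2$. For $\theta\le\theta_0$, the integral is then at least $\frac13\ln(1+c\gamma^2n_t)$. Using Eq. (13), we obtain for every step

$$
\mathbb EW'\le W+C/n_t-c\ln(1+\gamma^2n_t)\,\mathbf 1_{\{\theta\le\theta_0\}}. \tag{26}
$$

It remains to treat $F$ in steps with $\theta>\theta_0$. Staying in $\mathcal S(r)$ requires $|d|\le2r$. By Eq. (12), this has probability at most $\delta$ once $4r^2<c_\delta\theta_0$. For small $\delta$, Eq. (24) and the Cauchy–Schwarz inequality give

$$
\mathbb E[F(\ell')\mathbf 1_{\rm stay}]\le F(\ell)\,\|\max(1,Y/Y')\|_2\sqrt\delta\le F(\ell). \tag{27}
$$

Let $\Psi=F(\ell)+C_0W$ before the first exit from $\mathcal S(r)$, and $\Psi=0$ from then on. For large $C_0$, Eqs. (25)–(27) show that $\mathbb E\Psi'\le\Psi+C/n_t$ at every step. Stop at success, or when the next batch would exceed the budget $\alpha N$. This stopping time is bounded, and initially $\Psi\le C/s_0$. The stopped value thus has expectation at most $C(\alpha+1/s_0)$. On success, $Y^2\le C\epsilon$, so $\Psi\ge cA_n(\epsilon)$ by Eq. (24). Markov's inequality proves (A).

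We turn to (B), using batches of size $b$ throughout. Put $\vartheta=\gamma^2n(a+U^2)\asymp\theta$. By Eqs. (11) and (20) and Taylor's formula, there are constants $c_1\le1\le C_1$ such that, for $\gamma\ge0$ and $\theta\le1$,

$$
\begin{aligned}
\mathbb Ea'&\le a-2c_1\gamma a+C_1\gamma U^2+C_1\vartheta,\\
\mathbb EU'&\le U-2c_1\gamma U(U+a)+C_1U\vartheta .
\end{aligned} \tag{28}
$$

The corresponding fluctuations are

$$
a'-\mathbb Ea'=O\big(\sqrt{a\theta/N}+\theta/\sqrt b\big),\qquad U'-\mathbb EU'=O\big(s\sqrt{\theta/N}+s\theta/\sqrt b\big). \tag{29}
$$

To prove Eq. (29), we use Burkholder's inequality [14] in the form $\|\sum_i\zeta_i\|_j^2\le C_j\sum_i\|\zeta_i\|_j^2$, valid for martingale differences and $j\ge2$. A single term of Eq. (7) has $\mu$-norm $O(\sqrt{\theta/b})$. Its component along any independent direction is $O(\sqrt{\theta/(bN)})$. Expand $U'$ about the state obtained by omitting this term, which is independent of $\xi^\nu$. The omission changes $U'$ by $O(s\sqrt{\theta/(bN)}+s\theta/b)$. The same bound holds for the $\nu$-th difference of the martingale obtained by revealing the examples one at a time. Burkholder's inequality gives the claim for $U$. The argument for $a$ is identical, its gradient at the modified state being $O(\sqrt a+\sqrt\theta)$.

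The schedule is defined through deterministic envelopes $\bar a$ and $\bar s$. Set $\Lambda=16C_1/c_1$ and $\kappa=c_1/(12C_1\Lambda)$. Start from a small constant $\bar s\le1/4$, with $\bar a=\Lambda\bar s^2$. Call a time *cold* if $\bar a=\Lambda\bar s^2$. Take a long step at cold times with $\bar s\le e^{-\ell_n}$, and a short step otherwise:

$$
\begin{aligned}
\text{long:}\quad&\gamma=\frac{\kappa}{n\bar s},&\bar a'&=n^{-1/2};\\
\text{short:}\quad&\gamma=\frac{c_1}{C_1n},&\bar a'&=\max\{(1-c_1\gamma/2)\,\bar a,\ \Lambda\bar s'^2\}.
\end{aligned} \tag{30}
$$

In both cases, $\bar s'=(1-\omega/2)\bar s$ with $\omega=c_1\gamma\bar s$. For large $n_0$ we always have $\bar a\ge\Lambda\bar s^2$. Choose the initial $\bar s$ small and $n_0$ large, so that the conditions

$$
a\le2\bar a,\qquad U\le2\bar s \tag{31}
$$

imply membership in $\mathcal S(r)$. Choose $r_0$ so that initially $a\le\bar a$ and $U\le\bar s$.

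While Eq. (31) holds, both types of step have $\theta\le C/n$, and hence $\theta/\sqrt b\le C\sqrt{\theta/N}$. We show that each of the ratios $x=a/\bar a$ and $x=U/\bar s$ then satisfies

$$
x'-1\le\rho\,(x-1)+\zeta, \tag{32}
$$

with a deterministic $\rho\in[0,1]$ and the martingale difference $\zeta=x'-\mathbb Ex'$.

Consider $a/\bar a$ first. For a short step, Eq. (28) gives $\mathbb Ea'\le(1-c_1\gamma)a+c_1\gamma\bar a/2$. Thus Eq. (32) holds with $\rho=(1-c_1\gamma)\bar a/\bar a'\le1-c/n$, and Eq. (29) gives $\zeta=O((nN)^{-1/2})$. For a long step, $\bar s\le1/n$, so $\mathbb Ea'\le C/n\le\bar a'$. Here we take $\rho=0$, and $\zeta=O(N^{-1/2})$. In either case, $\|\zeta\|_j^2\le C_j(1-\rho)/N$.

For $U/\bar s$, the choices of $\gamma$ and $\kappa$ give, for both types of step,

$$
\mathbb EU'\le U-c_1\gamma U^2+\tfrac12c_1\gamma\bar s^2\le(1-2\omega)U+\tfrac32\omega\bar s .
$$

Thus Eq. (32) holds with $\rho=(1-2\omega)/(1-\omega/2)\le1-\omega$. By Eq. (29), $\|\zeta\|_j^2\le C_j\gamma^2n\bar a/N$. At cold times this is at most $C_j(1-\rho)/N$. Within a run of non-cold times, $\bar a$ decays geometrically from $n^{-1/2}$, and these bounds sum to at most $C_jn^{-1/2}/N$. Successive runs are separated by a long step, for which $\rho\le1-c/n$.

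Set the martingale differences to zero after the first violation of Eq. (31). Up to and including that time, Eq. (32) yields

$$
x_t-1\le\sum_{i<t}\zeta_i\prod_{i<l<t}\rho_l .
$$

The sum $\sum_{i<t}(1-\rho_i)\prod_{i<l<t}\rho_l$ telescopes and is at most one. By Burkholder's inequality, the squared $L^j$ norm of the right-hand side is therefore at most

$$
\frac{C_j}N\Big(1+n^{-1/2}\sum_{i\ge0}(1-c/n)^i\Big)\le\frac{C_j\sqrt n}{N}\le\frac{C_j}{\sqrt N}.
$$

Taking $j=20$, the first violation occurs at any given step with probability at most $CN^{-5}$.

Finally, we count the examples between consecutive cold times. Let $\bar\ell=\ln(1/\bar s)$. If $\bar\ell<\ell_n$, a single short step leads to the next cold time. It costs a time $1/n$ and increases $\bar\ell$ by at least $c\bar s/n$, while $\partial F(\bar\ell)=1/\bar s$. If $\bar\ell\ge\ell_n$, the long step increases $\bar\ell$ by at least $c/n$, while $\partial F(\bar\ell)=n\bar\ell$. Each subsequent short step multiplies $\bar a/\bar s^2$ by at most $1-c/n$ until it reaches $\Lambda$, so this cycle costs a time at most $C\bar\ell$.

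In both cases the time spent is at most a constant times the increase of $F(\bar\ell)$, and $\bar\ell$ increases by at most a constant. By Eq. (24), the first cold time with $\bar s^2\le c\epsilon$ occurs at $\alpha\le CA_n(\epsilon)$. At that time Eq. (31) implies $\epsilon_g\le\epsilon$. For $\epsilon\ge e^{-N}$ there are at most $CN^4$ steps, so the failure probability is at most $C/N$. This proves (B). ∎

In conclusion, for over-realizable error-function committee machines near perfect learning, we have determined the optimal number of examples up to constants, uniformly in the dimension and in batch sizes $b\le N/n_0$, for small errors down to $e^{-N}$. In this regime the inverse-square law survives every schedule until $\alpha\asymp(N/b)\ln(N/b)$. It then gives way to a stretched exponential, so the exponential decay of the realizable case is not recovered. Larger batches save examples because they permit longer steps at the same heat. Our lower bound does not cover runs that leave the specialized region and return, batches larger than $N/n_0$, learning rates that depend on the current batch, or modified updates such as momentum.

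---

[1] M. Biehl and H. Schwarze, J. Phys. A **28**, 643 (1995).

[2] D. Saad and S. A. Solla, Phys. Rev. Lett. **74**, 4337 (1995); Phys. Rev. E **52**, 4225 (1995).

[3] S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala, and L. Zdeborová, NeurIPS (2019), arXiv:1906.08632.

[4] D. Saad and M. Rattray, Phys. Rev. Lett. **79**, 2578 (1997).

[5] F. Richert, R. Worschech, and B. Rosenow, arXiv:2104.14546 (2021).

[6] W. Xu and S. S. Du, COLT (2023), arXiv:2302.10034.

[7] N. Xiong, L. Ding, and S. S. Du, ICLR (2024), arXiv:2310.01769.

[8] D. Davis, D. Drusvyatskiy, and L. Jiang, Math. Program. (2025), arXiv:2409.19791.

[9] D. Davis and D. Drusvyatskiy, arXiv:2604.13393.

[10] B. Grimmer and Q. Shen, arXiv:2610.42048; *A Near Optimal Stepsize Schedule for Stochastic Gradient Method in Smooth Convex Optimization*, arXiv:2612.38556; *The Sample Cost of Long Gradient Steps*, arXiv:2612.50733.

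[11] B. Bordelon and F. Mori, arXiv:2602.04774; B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, and L. Wu, arXiv:2602.06797.

[12] S. Ma, R. Bassily, and M. Belkin, ICML (2018); L. Arnaboldi, Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, and L. Stephan, arXiv:2406.02157.

[13] Z. Li, T. Wang, and S. Arora, ICLR (2022), arXiv:2110.06914, building on G. S. Katzenberger, Ann. Probab. **19**, 1587 (1991).

[14] D. L. Burkholder, Ann. Probab. **1**, 19 (1973).
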